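# Sharp thresholds for row-wise inference from exchangeable arrays, with an application to the gap bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap Bootstrap I of Lahiri, Spiegelman, Appiah and Rilett analyzes each row of a $p\times m$ array separately and then combines the results. It never uses the information that two entries came from the same column. We determine what any method with this property can learn when the columns are independent and the rows are exchangeable. The answer changes each time $p$ passes a power of $m$. For $m^{k-2}\ll p\ll m^{k-1}$, the limiting minimax risk for every continuous parameter equals the one obtained from $k$ rows with their column labels. In this range, for data in $[0,1]$, the $k$th cumulant of the column effect has minimax squared error asymptotic to $k\,m^{k-2}/\{4^k(k-1)!\,p\}$. For $k=2$, Gap Bootstrap I attains this constant. We also find the minimax Wasserstein rate for the distribution of the column effect, for all $m$ and $p$. On the arcsine scale the risk descends through the values $1/6,1/8,1/10,\ldots$ as $p$ grows.

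## 1. Introduction

One way to make resampling affordable on a large data set is to divide the data, analyze each part separately, and merge the outputs. When the parts are dependent, the merging step must account for a dependence that none of the separate analyses has seen. Lahiri, Spiegelman, Appiah and Rilett (2012) met this problem with traffic counts, arranged in an array whose $p$ rows are time slots and whose $m$ columns are days. Their Gap Bootstrap I, designed for exchangeable rows, bootstraps each row by itself. It then infers the covariance between rows from the spread of the row estimates.

The output of this method does not change if every row is shuffled by its own permutation. Such shuffling erases the record of which observations share a day, although sharing a day is the source of the dependence. We call a method with this invariance *row-wise*, and we ask: *how much of the dependence within a day can a row-wise method recover, and how many rows does it need?*

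We show that the joint law of $k\ge2$ observations from one day can be estimated consistently if and only if $p/m^{k-2}\to\infty$. Between consecutive thresholds, additional rows do not change the limiting minimax risk. Thus the variance of the day effect requires $p\to\infty$, its third cumulant requires $p\gg m$, and its fourth requires $p\gg m^2$. Its distribution requires more rows than any power of $m$. For the cumulants and the distribution we obtain the minimax rates for all array shapes, together with exact constants between the thresholds. Explicit estimators attain these bounds, and Gap Bootstrap I is essentially the first of them.

There is a simple heuristic for the exponent. The $k$th moment of the day effects first appears in the $k$th cumulant of a standardized row total, with weight $m^{1-k/2}$, and $p$ rows resolve effects of size $p^{-1/2}$. Two difficulties stand between this heuristic and a lower bound. First, a total variation bound of order $m^{1-k/2}$ for one row gives only the square root of the correct threshold. Second, the days are random. Their low-order empirical moments fluctuate by $m^{-1/2}$, and the rows may measure those moments much more accurately than that. Matching population moments therefore does not suffice. *Our approach is to choose priors under which the empirical moments can be matched exactly, and then to compare single rows in Hellinger distance.*

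Section 2 reviews related work and describes the model. Section 3 defines the estimators, and Section 4 states the results. Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2. The day-effect model and the estimation problem

### 2.1. Background

A sample whose coordinates have been permuted separately is called a *broken sample*. For two rows, DeGroot and Goel (1980) studied estimation of the correlation, and Chan and Loh (2001) approached it through sample cumulants. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) determined when dependence between two rows can be detected consistently. The recent preprint arXiv:2612.47709 considers marginal tables released batch by batch, and finds the minimax risk of a cell probability up to constants. There, information accumulates over batches of records. Here, all rows come from the same $m$ days.

Given the day effects, a shuffled row is a permutation mixture in the sense of Han and Niles-Weed (2024), who compare such mixtures with their i.i.d. counterparts. For binary data it reduces to a Poisson binomial count. Poisson binomial laws whose parameters have matching power sums are close in total variation [cf. Roos (2000), Daskalakis and Papadimitriou (2015)]. Diakonikolas, Kane and Stewart (2016) showed that recovering all the parameters to within $\varepsilon$ can take $2^{\Omega(1/\varepsilon)}$ observations.

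If the labels are kept, binary data form a binomial mixture. Tian, Kong and Valiant (2017) showed that with $k$ labeled rows the limiting Wasserstein risk lies between $1/(4k)$ and $\pi/k$. A hierarchy of sample sizes indexed by moment order also occurs in estimation under group actions [cf. Bandeira et al. (2023)]. We know of no earlier work giving the thresholds, rates or constants of Section 4 for exchangeable arrays.

### 2.2. Data structure

Let $\mathcal X$ be a compact metric space. Let $\mathcal L$ be the set of laws of random probability measures on $\mathcal X$, with the weak topology, in which it is compact. We use the de Finetti form of exchangeability:

$$
\mu_1,\ldots,\mu_m\ \text{are i.i.d. with law }\Lambda\in\mathcal L;\qquad \text{given these, the } X_{ji}\sim\mu_i\ \text{are independent.}\tag{2.1}
$$

Here $j\le p$ indexes rows and $i\le m$ indexes days. Any $k$ entries of one column have the law $\Lambda^{(k)}=\int\mu^{\otimes k}\Lambda(d\mu)$.

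When $\mathcal X=[0,1]$, let $U_i$ and $\sigma_i^2$ be the mean and variance of $\mu_i$. We call $U_i$ the *day effect*, and write $M_l$ and $\kappa_l$ for its $l$th moment and cumulant. These quantities govern the sampling distribution of the grand mean $\bar X$. Its $k$th cumulant is $m^{1-k}\{\kappa_k+O(1/p)\}$, and in particular

$$
m\operatorname{Var}(\bar X)=\kappa_2+E\sigma_1^2/p.\tag{2.2}
$$

## 3. Row-wise methodology

### 3.1. Basic framework

An estimator is *row-wise* if it is a measurable function of the $p$ empirical distributions of the rows and of an independent randomization. No limit is placed on computation.

Let $\bar X_j$ be the mean of row $j$, and let $\hat\Sigma_j=m^{-2}\sum_i(X_{ji}-\bar X_j)^2$ be its bootstrap variance. Collecting terms in equation (3.3) of Lahiri et al. (2012) shows that their estimator of $\operatorname{Var}(\bar X)$ is

$$
\hat V_{\rm GB}=p^{-1}\sum_j\hat\Sigma_j-\hat B,\qquad \hat B=p^{-1}\sum_j(\bar X_j-\bar X)^2.\tag{3.1}
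$$

This is row-wise. A variance formula of the same form is used in within-cluster resampling [cf. Hoffman, Sen and Weinberg (2001)]. Gap Bootstrap II uses common blocks of days across rows, so it is not row-wise.

### 3.2. Gap estimators of higher order

Let $\mathcal X=[0,1]$. Given the $\mu_i$, the polynomial $\prod_i(1+zX_{ji})$ has expectation $\prod_i(1+zU_i)$. The logarithm of the latter generates the power sums of the $U_i$. For binary data this is the classical factorial cumulant expansion. It suggests the following procedure, for a chosen order $k$.

*Steps:*

(I) For each row, compute the coefficients of $\prod_i(1+zX_{ji})$ up to degree $k$. This takes one pass through the row.

(II) Define $\tilde M_1,\ldots,\tilde M_k$ by the power series identity

$$
\log\Big\{p^{-1}\sum_{j=1}^p\prod_{i=1}^m(1+zX_{ji})\Big\}=m\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\tilde M_lz^l.\tag{3.2}
$$

Let $\hat M_l$ be $\tilde M_l$ clipped to $[0,1]$.

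(III) Obtain $\hat\kappa_k$ by substituting $\hat M_1,\ldots,\hat M_k$ into the polynomial expressing $\kappa_k$ in terms of moments.

To estimate the distribution of the day effect we use the usual angular scale for proportions. Put $\vartheta_i=(2/\pi)\arcsin\sqrt{U_i}\in[0,1]$, and let $F$ be its distribution function. Then $\cos(l\pi\vartheta_i)=T_l(1-2U_i)$, where $T_l$ is the Chebyshev polynomial.

(IV) Obtain $\hat a_l$ from $T_l(1-2u)$ by replacing each $u^r$, $r\ge1$, with $\hat M_r$. Set

$$
\tilde F_k(x)=x+\frac1{k+1}\sum_{l=1}^k\hat a_l\cot\Big(\frac{l\pi}{2k+2}\Big)\sin(l\pi x),\qquad 0\le x\le1.\tag{3.3}
$$

Clip $\tilde F_k$ to $[0,1]$ and take its increasing rearrangement. This gives the distribution function $\hat F_k$ of a law on $[0,1]$.

### 3.3. Some comments on the estimators

**Remark 3.1.** Write $\overline{X^2}$ for the average of all the $X_{ji}^2$. Expanding (3.2) gives $\tilde M_1=\bar X$ and $\tilde M_2=\overline{X^2}-m\hat B$. Hence

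$$
m\hat V_{\rm GB}=\overline{X^2}-\bar X^2-(m+1)\hat B=\tilde M_2-\tilde M_1^2-\hat B.\tag{3.4}
$$

Apart from clipping and the term $\hat B=O_P(1/m)$, Gap Bootstrap I is the case $k=2$.

**Remark 3.2.** The basic error bound (A.2) for the $\hat M_l$ does not need the full model (2.1). It holds whenever the columns are independent and the $p$ entries of each are exchangeable, with $U_i$ read as the observed mean of column $i$.

## 4. Theoretical results

Limits are taken as $m\to\infty$ with $p=p_m$, and $a\ll b$ means $a/b\to0$. Unless stated otherwise, infima are over row-wise estimators and suprema are over $\Lambda\in\mathcal L$.

### 4.1. Which parameters can be estimated

For a continuous $\tau:\mathcal L\to\mathbb R$, define

$$
\omega_k(\tau)=\sup\{|\tau(\Lambda)-\tau(\Lambda')|:\Lambda^{(k)}=\Lambda'^{(k)}\}.
$$

Thus $\omega_k(\tau)=0$ exactly when $\tau$ is determined by the joint law of $k$ entries of a column.

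**Theorem 4.1.** *Let $\tau$ be continuous and let $k\ge2$.*

*(a) If $m^{k-2}\ll p\ll m^{k-1}$, then*

$$
\inf_{\hat\tau}\sup_\Lambda E|\hat\tau-\tau(\Lambda)|\longrightarrow\omega_k(\tau)/2.
$$

*The same limit results when the infimum is over all estimators based on $k$ rows with their day labels.*

*(b) Suppose that $\omega_k(\tau)=0<\omega_{k-1}(\tau)$. A row-wise estimator that is consistent for every $\Lambda$ exists if and only if $p/m^{k-2}\to\infty$.*

*(c) Suppose that $\omega_l(\tau)>0$ for all $l$. Then such an estimator exists if and only if $\log p/\log m\to\infty$.*

The negative statements in (b) and (c) exclude even pointwise consistency. The estimators in the positive statements are uniformly consistent.

### 4.2. Cumulants and the optimality of Gap Bootstrap I

In the rest of this section, $\mathcal X=[0,1]$. Put

$$
\mathcal R_k(m,p)=\inf_{\hat\tau}\sup_\Lambda E(\hat\tau-\kappa_k)^2,\qquad \Gamma_k=\frac{k}{4^k(k-1)!}.
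$$

**Theorem 4.2.** *Fix $k\ge2$.*

*(a) For all $m,p\ge1$, with constants depending only on $k$,*

$$
\mathcal R_k(m,p)\asymp m^{-1}+\min\{1,\ m^{k-2}/p\}.
$$

*(b) If $m^{k-2}\ll p\ll m^{k-1}$, then $\mathcal R_k(m,p)\sim\Gamma_km^{k-2}/p$.*

*The estimator $\hat\kappa_k$ attains both bounds. For $k=2$, so does $m\hat V_{\rm GB}$.*

By (2.2), when $k=2$ we may replace $\kappa_2$ by $m\operatorname{Var}(\bar X)$ in (b). Hence, for $1\ll p\ll m$, the worst-case squared error of Gap Bootstrap I on this scale is asymptotic to $1/(8p)$, and no row-wise method has a smaller constant. The consistency theorem of Lahiri et al. (2012) for this method is displayed with the factor $mp$. Its proof concerns the factor $m$, which is the scale used here.

### 4.3. The distribution of the day effect

Let

$$
\mathcal D(m,p)=\inf_{\hat F}\sup_\Lambda E\int_0^1|\hat F(x)-F(x)|\,dx,
$$

where $\hat F$ is the distribution function of a law on $[0,1]$. The loss is the Wasserstein distance of order one.

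**Theorem 4.3.** *(a) For all $m\ge2$ and $p\ge1$, with absolute constants,*

$$
\mathcal D(m,p)\asymp\frac1{\sqrt m}+\frac{\log m}{\log(mp)}.
$$

*The same holds for the distribution of $U_i$ in place of that of $\vartheta_i$.*

*(b) If $k\ge2$ is fixed and $m^{k-2}\ll p\ll m^{k-1}$, then $\mathcal D(m,p)\to1/(2k+2)$.*

*(c) If $k=k_m\to\infty$, $k\ll\sqrt m$ and $\log p\sim k\log(m/k)$, then $\mathcal D(m,p)\sim1/(2k)$.*

*Each bound is attained by the estimator of Step (IV), with a suitable order.*

In particular, the rate $m^{-1/2}$ is reached only when $\log p$ is of order at least $\sqrt m\log m$. The lower bounds in Theorems 4.2 and 4.3 use binary arrays only. Both theorems therefore also hold for $p$ Poisson binomial counts that share $m$ success probabilities drawn from an unknown law.

## 5. Concluding remarks

For exchangeable rows and $1\ll p\ll m$, the simple combination rule in Gap Bootstrap I is asymptotically minimax among row-wise methods. In the same range, no row-wise method can consistently estimate the third cumulant of the day effect. The traffic array of Lahiri et al. (2012), with $p=36$ and $m=575$, has this shape. Its rows are not exchangeable, but our lower bounds apply to every model containing (2.1).

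The results also measure the value of the day labels. With labels, $k$ rows estimate the $k$th cumulant at rate $m^{-1/2}$. Without them, the same rate takes of order $m^{k-1}$ rows.

We have not determined the exact constants when $p$ is of the same order as an integer power of $m$. Our upper bounds do not cover serially dependent, nonexchangeable rows.

## Appendix: Proofs

Section A.1 proves the upper bounds. Sections A.2 and A.3 give two lemmas, from which Section A.4 derives all the lower bounds.

The letters $C,c$ denote positive constants that may change from line to line, and $[z^l]$ extracts a Taylor coefficient. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $H^2\le2$, that $H^2$ is subadditive over products, and that $\int dP\wedge dQ\ge1-H$. For discrete joint laws,

$$
H^2(P_{XY},Q_{XY})=H^2(P_X,Q_X)+\sum_x\sqrt{P_X(x)Q_X(x)}\,H^2(P_{Y|x},Q_{Y|x}).\tag{A.1}
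$$

### A.1. Proofs of the upper bounds

Write $\bar M_l=m^{-1}\sum_iU_i^l$, so that $\|\bar M_l-M_l\|_2\le m^{-1/2}$.

**Lemma A.1.** *For $2\le k\le m$, with $C$ absolute and $C_k$ depending only on $k$,*

$$
\Big\|\max_{l\le k}|\hat M_l-\bar M_l|\Big\|_2\le C^k(m/k)^{k/2-1}p^{-1/2},\tag{A.2}
$$

$$
\|\hat M_k-\bar M_k\|_2\le\{\Gamma_k^{1/2}+C_k(m^{-1}+p^{-1/2})\}(m^{k-2}/p)^{1/2}.\tag{A.3}
$$

*Proof.* Condition on the $\mu_i$. For complex $|z|\le1/2$, put

$$
Y_{ji}=\frac{z(X_{ji}-U_i)}{1+zU_i},\qquad W(z)=p^{-1}\sum_j\prod_i(1+Y_{ji})-1.
$$

By (3.2), $|\tilde M_l-\bar M_l|=(l/m)\,|[z^l]\log(1+W)|$.

The $Y_{ji}$ are independent and centered, with $|Y_{ji}|\le1$ and $E|Y_{ji}|^2\le|z|^2$. For $|y|\le1$ we have $|1+y|^4\le1+4\operatorname{Re}y+11|y|^2$. Hence $E|\prod_i(1+Y_{ji})|^4\le e^{11m|z|^2}$.

Let $r=\frac14\sqrt{k/m}$. On $|z|=2r$, the variable $W(z)$ is an average of $p$ centered i.i.d. terms, and so $\|W(z)\|_4\le Ce^kp^{-1/2}$. By Cauchy's formula, $W^*=\sup_{|z|\le r}|W(z)|$ is at most twice the average of $|W|$ over that circle. Therefore $\|W^*\|_4\le Ce^kp^{-1/2}$.

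Put $\Theta=(k/m)r^{-k}=4^k(m/k)^{k/2-1}\ge1$. We claim that

$$
\max_{l\le k}|\hat M_l-\bar M_l|\le2\Theta W^*,\qquad |\hat M_k-\bar M_k|\le\frac km|[z^k]W|+4\Theta (W^*)^2.
$$

If $W^*\le1/2$, both follow from Cauchy's estimates, since $|\log(1+W)|\le2|W|$ and $|\log(1+W)-W|\le|W|^2$. If $W^*>1/2$, both hold because the left sides are at most one. The first inequality gives (A.2).

Next, expand $[z^k]\prod_i(1+Y_{ji})$ in the orthogonal products $\prod_{i\in I}(X_{ji}-U_i)$, $1\le|I|\le k$. The coefficients are bounded by $2^k$, and equal one when $|I|=k$. Since $\sigma_i^2\le1/4$,

$$
E([z^k]W)^2\le p^{-1}\Big\{\binom mk4^{-k}+C_km^{k-1}\Big\}.
$$

As $\Gamma_k=k^2/(4^kk!)$, the second inequality gives (A.3). ∎

For Remark 3.2, condition instead on the unordered entries of each column. Then $EY_{ji}\overline{Y_{j'i}}=-E|Y_{ji}|^2/(p-1)$ for $j\ne j'$, so the products for different rows have nonpositive covariance. Thus $\|W^*\|_2\le Ce^kp^{-1/2}$ still holds, which is all that (A.2) requires.

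*Upper bounds in Theorem 4.1.* Suppose that $p/m^{k-2}\to\infty$. Let $f_1,f_2,\ldots$ be dense among the continuous maps $\mathcal X\to[0,1]$, and put $\theta_r(\Lambda)=\int f_r^{\otimes k}\,d\Lambda^{(k)}$. These functionals are continuous. By polarization and the Stone–Weierstrass theorem, they determine $\Lambda^{(k)}$.

Let $\hat\theta_r$ be $\hat M_k$ computed from the array $f_r(X_{ji})$. By (A.2), $E|\hat\theta_r-\theta_r(\Lambda)|\le e_m$, where $0<e_m\to0$ does not depend on $r$ or $\Lambda$. The open set

$$
\Big\{\Lambda':\sum_r2^{-r}|\hat\theta_r-\theta_r(\Lambda')|<\sqrt{e_m}\Big\}
$$

contains $\Lambda$ with probability at least $1-\sqrt{e_m}$. By compactness, the oscillation of $\tau$ on this set is at most $\omega_k(\tau)+o(1)$, uniformly in the data. Estimate $\tau$ by its midrange on the set, or by a fixed value if the set is empty. The maximal risk is at most $\omega_k(\tau)/2+o(1)$.

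This proves the upper bound in (a) and sufficiency in (b). It also proves sufficiency in (c), since $\omega_k(\tau)\downarrow0$ by compactness and the uniqueness of the de Finetti measure.

With $k$ labeled rows, the same argument applies to $\hat\theta_r=m^{-1}\sum_i\prod_{j\le k}f_r(X_{ji})$. In that experiment the lower bound $\omega_k(\tau)/2$ is immediate, because the law of the data depends only on $\Lambda^{(k)}$. ∎

*Upper bounds in Theorem 4.2.* The cumulant $\kappa_k$ equals $M_k$ plus a polynomial in $M_1,\ldots,M_{k-1}$, and $\hat\kappa_k$ is bounded. Thus (A.2) gives (a), the case $m<k$ being trivial.

For $l<k$ we have $\|\hat M_l-\bar M_l\|_2\le C_k(m^{k-3}/p)^{1/2}$. This follows from (A.2) if $k\ge3$, and from $\hat M_1=\bar X$ if $k=2$. In the range of (b), these errors and $m^{-1/2}$ are negligible relative to $(m^{k-2}/p)^{1/2}$. Hence (A.3) gives (b).

For Gap Bootstrap I, let $\bar\sigma^2=m^{-1}\sum_i\sigma_i^2\le1/4$. Independence of the columns gives

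$$
\|\overline{X^2}-\bar X^2-\bar\sigma^2-\kappa_2\|_2\le Cm^{-1/2}.
$$

Given the $\mu_i$, the statistic $m\hat B$ is the sample variance, with divisor $p$, of $p$ i.i.d. variables with variance $\bar\sigma^2$ and fourth cumulant $O(1/m)$. Its conditional mean squared error is therefore at most $2\bar\sigma^4/p+C/(mp)$. By (3.4),

$$
\|m\hat V_{\rm GB}-\kappa_2\|_2\le(8p)^{-1/2}+Cm^{-1/2}.
$$

Since $\Gamma_2=1/8$, this completes the proof. ∎

*Upper bounds in Theorem 4.3.* We use Favard's theorem [Favard (1937)], in the following form. Let $\phi$ be 1-Lipschitz and 2-periodic. Multiply its Fourier terms of order $l=1,\ldots,k$ by $\frac{l\pi}{2k+2}\cot\frac{l\pi}{2k+2}$, keep the constant term, and discard the rest. The resulting trigonometric polynomial $\Phi\phi$ satisfies $\|\Phi\phi-\phi\|_\infty\le1/(2k+2)$.

Let $\bar F$ be the empirical distribution function of the $\vartheta_i$. Let $F^\circ$ be (3.3) computed with $\bar M_l$ in place of $\hat M_l$. For a 1-Lipschitz $\phi$ on $[0,1]$, extended evenly and periodically, we have $\int\phi\,dF^\circ=\int\Phi\phi\,d\bar F$. Taking the supremum over $\phi$ gives $\int|F^\circ-\bar F|\le1/(2k+2)$.

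The absolute coefficients of $T_l(1-2u)$ sum to $T_l(3)\le6^l$. Hence $\|\tilde F_k-F^\circ\|_\infty\le k6^k\max_{l\le k}|\hat M_l-\bar M_l|$. Also $E\int|\bar F-F|\le m^{-1/2}$. Clipping and increasing rearrangement do not increase the $L^1$ distance to $F$ [cf. Chernozhukov, Fernández-Val and Galichon (2009)]. Thus, for $2\le k\le m$,

$$
E\int|\hat F_k-F|\le\frac1{2k+2}+m^{-1/2}+C^k(m/k)^{k/2-1}p^{-1/2}.\tag{A.4}
$$

This gives (b). For (c), use the order $\lfloor(1-\xi)k\rfloor$ with fixed $\xi\in(0,1)$. The last term of (A.4) is then $\exp\{-(\xi/2+o(1))k\log(m/k)\}=o(1/k)$. Let $\xi\downarrow0$.

For (a), put $\lambda=\log(mp)/\log m\ge1$. The last term of (A.4) is at most $m^{C'k-\lambda/2-1/2}$ for an absolute $C'$. Choose $k=\min\{m,\lfloor\lambda/(2C')\rfloor\}$. If this is less than 2, then $\lambda$ is bounded and the trivial risk bound of one suffices. Since $U_i$ is a Lipschitz function of $\vartheta_i$, the bound transfers to the distribution of $U_i$. ∎

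### A.2. The distance between two row distributions

Fix distinct points $x_0,\ldots,x_d$ of $\mathcal X$, with $d\ge1$. Identify a law on these points with the vector $u\in\mathbb R^d$ of its masses at $x_1,\ldots,x_d$. For $q=1,\ldots,d$, the $q$th *anchor* is the uniform law on $\{x_0,x_q\}$.

Two lists of laws $\alpha=(\alpha_1,\ldots,\alpha_L)$ and $\beta=(\beta_1,\ldots,\beta_L)$ *agree to order $k-1$* if

$$
\sum_a\alpha_a^{\otimes l}=\sum_a\beta_a^{\otimes l},\qquad 1\le l\le k-1.
$$

Draw independently from each of $m$ laws $u_1,\ldots,u_m$. Let $S\in\{0,\ldots,m\}^d$ count the occurrences of $x_1,\ldots,x_d$, and let $Q$ be the law of $S$. Let $Q'$ be the corresponding law after $K$ copies of the list $\alpha$ among the $u_i$ are replaced by $K$ copies of $\beta$. Put $\varepsilon=KL/m\le1$.

**Lemma A.2.** *Let $k\ge2$ and $\eta\in(0,1)$. Suppose that $\alpha$ and $\beta$ agree to order $k-1$, and that the unchanged $u_i$ include at least $\eta m$ copies of each anchor.*

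*(a) There are $C,c$, depending only on $d$ and $\eta$, such that if $k\ge3$ or $\varepsilon\le c$, then*

$$
H^2(Q,Q')\le\varepsilon^2m^2(Ck/m)^k+Ce^{-cm}.
$$

*(b) Let $d=1$, and fix $k,\alpha,\beta,\eta$. Suppose that $m\to\infty$, $\varepsilon\to0$ and $h=(K/m)\sum_a(\beta_a^k-\alpha_a^k)\ne0$. Then, uniformly in the remaining $u_i$,*

$$
H^2(Q,Q')\le(1+o(1))\frac{h^2m^{2-k}}{4\Gamma_k\eta^k}.
$$

The proof adapts the Krawtchouk expansion of Roos (2000). We expand only in the draws from the anchors, which allows the other $u_i$ to be arbitrary.

*Proof.* Put

$$
n=\lceil\eta m\rceil,\qquad A=2e^2/\sqrt\eta,\qquad \rho_r=A\sqrt{r/m},\qquad R=\lfloor m/(54A^3)^2\rfloor.
$$

Then $R\le n$ and $\rho_R\le1/(54A^2)<1/6$. By enlarging $C$ we may assume that $R\ge1$.

*Step 1: The ratio of generating functions.* The generating function of $Q$ is $\Psi(z)=\prod_i(1+\langle u_i,z-\mathbf 1\rangle)$. Let $\Psi'$ be that of $Q'$. Substitute $w_q=(z_q-1)/(z_q+1)$ and write $|w|=\max_q|w_q|$. For $|w|\le1/6$ we have $|z_q-1|\le3|w|$ and $\Psi'=\Psi e^{D}$, where

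$$
D(w)=K\sum_a\{\log(1+\langle\beta_a,z-\mathbf 1\rangle)-\log(1+\langle\alpha_a,z-\mathbf 1\rangle)\}.
$$

The terms of order less than $k$ in the logarithmic series cancel, so $|D(w)|\le2\varepsilon m(3|w|)^k$. For $1\le r\le R$ and $|w|\le\rho_r$, it follows that

$$
|D(w)|\le D_r:=2\varepsilon m(3\rho_r)^k=18\varepsilon A^2r(3\rho_r)^{k-2}\le r.\tag{A.5}
$$

The last inequality holds if $k\ge3$ or $\varepsilon\le1/(18A^2)$.

Write $e^D=\sum_\gamma b_\gamma w^\gamma$, where $\gamma$ is a multi-index of degree $|\gamma|$. Since $|e^D-1|\le D_re^r$ for $|w|\le\rho_r$, Parseval's identity gives

$$
\sum_{|\gamma|=r}b_\gamma^2\le D_r^2e^{2r}\rho_r^{-2r},\qquad 1\le r\le R.\tag{A.6}
$$

*Step 2: An approximate likelihood ratio.* For each $q$, select $n$ of the unchanged draws from the $q$th anchor. Give each the sign $+1$ if it equals $x_q$, and $-1$ otherwise. For $|\gamma|\le R$, let $\chi_\gamma$ be the average of all products that contain exactly $\gamma_q$ distinct signs from group $q$, for every $q$.

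The $\chi_\gamma$ are orthogonal, and for $|\gamma|=r\ge1$,

$$
E\chi_\gamma^2=\prod_q\binom n{\gamma_q}^{-1}\le(r/n)^r.
$$

Inserting one sign changes a factor $(z_q+1)/2$ of $\Psi$ to $(z_q-1)/2$. Hence $E\chi_\gamma z^S=w^\gamma\Psi(z)$.

Let $Y=\sum_{1\le|\gamma|\le R}b_\gamma\chi_\gamma$ and $y=E(Y\mid S)$. The signed measure $(1+y)Q$ has generating function $\Psi G$, where $G=\sum_{|\gamma|\le R}b_\gamma w^\gamma$. By (A.6) and the inequality $r^ke^{-r}\le k^k$,

$$
EY^2\le\sum_{r=1}^RD_r^2\Big(\frac{e^2m}{A^2n}\Big)^r\le\sum_{r=1}^RD_r^2e^{-2r}\le4\varepsilon^2m^2(9A^2k/m)^k.\tag{A.7}
$$

*Step 3: The remainder.* Suppose that $|z_q|=1$ and $z_q\ne-1$ for all $q$. Then $|z_q+1|/2=(1+|w_q|^2)^{-1/2}$, so the anchors give

$$
|\Psi|,\ |\Psi'|\le(1+|w|^2)^{-n/2}.
$$

Put $x=2|w|/\rho_R$. By (A.5) and Cauchy's estimate, the homogeneous part of $e^D$ of any degree $r$ has modulus at most $e^R2^{-r}x^r$. If $x\le1$, then $|e^D-G|\le e^Rx^R$. If $x>1$, then $1+|G|\le3e^Rx^R$. In either case,

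$$
|\Psi'-\Psi G|\le3e^Rx^R(1+|w|^2)^{-n/2}\le3\Big(\frac{2e\sqrt{R/n}}{\rho_R}\Big)^R\le3e^{-R}.
$$

The middle inequality uses $(1+|w|^2)^n\ge\binom nR|w|^{2R}\ge(n|w|^2/R)^R$.

By Fourier inversion, the $\ell^1$ distance between $Q'$ and $(1+y)Q$ is at most $3(m+1)^de^{-R}\le Ce^{-cm}$. Put $\psi(y)=\sqrt{(1+y)_+}-1$. Since $(\sqrt a-\sqrt{b_+})^2\le|a-b|$ for $a\ge0$, the triangle inequality gives

$$
H(Q,Q')\le\|\psi(y)\|_{L^2(Q)}+Ce^{-cm}.\tag{A.8}
$$

As $|\psi(y)|\le|y|$, part (a) follows from (A.7).

*Step 4: The constant.* In the setting of (b), $b_k=(-1)^{k-1}2^kmh/k$ and $|h|\asymp\varepsilon\ge1/m$. Thus

$$
\|b_k\chi_k\|_2^2=b_k^2\Big/\binom nk\sim\frac{h^2m^{2-k}}{\Gamma_k\eta^k}\longrightarrow0.
$$

For $|w|\le\rho_r$, the Schwarz lemma gives $|D-b_kw^k|\le C\varepsilon m\rho_r^{k+1}$, and (A.5) gives $|e^D-1-D|\le D_r^2e^r$. Together these yield

$$
|e^D-1-b_kw^k|\le C(\varepsilon+m^{-1/2})\,rD_re^r.
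$$

Repeating (A.6) and (A.7) with this bound shows that $\|Y-b_k\chi_k\|_2=o(\varepsilon m^{1-k/2})$.

Bonami's inequality states that a polynomial of degree $k$ in independent uniform signs has $L^4$ norm at most $3^{k/2}$ times its $L^2$ norm [cf. O'Donnell (2014), Chapter 9]. Moreover, $|\psi(y)|\le|y|/2+\min(|y|,y^2)/2$, which implies

$$
|\psi(y_1+y_2)|\le|y_1|/2+2y_1^2+2|y_2|.
$$

Take $y_1=E(b_k\chi_k\mid S)$ and $y_2=y-y_1$. Conditional expectation contracts both norms, so $\|\psi(y)\|_2\le(\frac12+o(1))\|b_k\chi_k\|_2$. Now (A.8) gives (b). ∎

### A.3. Priors that match empirical moments

Keep the lists $\alpha,\beta$. Fix $\zeta,\xi\in(0,1)$ and $0<\eta<\zeta/d$. Let $\Lambda_*$ be uniform on the $d$ anchors. For $t\in[0,1]^L$, define

$$
\Lambda_t=\zeta\Lambda_*+\frac{1-\zeta}L\sum_{a=1}^L\{(1-t_a)\delta_{\alpha_a}+t_a\delta_{\beta_a}\}.
$$

Let $g(x)=(2/\xi)\sin^2(\pi x/\xi)$ on $[0,\xi]$, and $g=0$ elsewhere, so that $\sqrt g$ is Lipschitz. For $s\in[0,1-\xi]$, *prior $s$* makes the variables $t_a-s$ i.i.d. with density $g$.

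To sample from $\Lambda_t$, first assign each day to one of $d$ anchor classes or one of $L$ pair classes. The vector $N$ of class sizes has a law that does not depend on $t$. The size $N_a$ of pair class $a$ is binomial with mean $\nu=(1-\zeta)m/L$. Within that class, a Binomial$(N_a,t_a)$ number $J_a$ of days receive $\beta_a$, and the rest receive $\alpha_a$.

Let $P_s$ be the joint law, under prior $s$, of $(N,J,S_1,\ldots,S_p)$, where $S_j$ is the count vector of row $j$. Let $P_s^K$ be the law of $(N,J+K\mathbf 1,S_1,\ldots,S_p)$ under $P_s$. Finally, let $H_K$ be the largest value of $H(Q,Q')$ over the pairs allowed in Lemma A.2 with this $K$ and $\eta$, or zero if there are none.

**Lemma A.3.** *Let $s,s'\in[0,1-\xi]$, and let $K\ge0$ be an integer with $|K-\nu(s'-s)|\le\sqrt\nu$. Then*

$$
H^2(P_s^K,P_{s'})\le CL^2/m+pH_K^2,
$$

*where $C$ depends only on $d,\zeta,\xi,\eta$.*

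*Proof.* Given $N$, the $J_a$ are independent. If $N_a=n\ge1$, the mass function of $J_a$ under prior $s$ is

$$
\Pi_{n,s}(x)=(n+1)^{-1}Eg(V_x-s),\qquad 0\le x\le n,
$$

where $V_x\sim\mathrm{Beta}(x+1,n-x+1)$. Since $E(V_x-x/n)^2\le1/n$, the triangle inequality in $L^2$ gives

$$
\Big|\sqrt{(n+1)\Pi_{n,s}(x)}-\sqrt{g(x/n-s)}\Big|\le Cn^{-1/2}.
$$

This also holds for integers outside $[0,n]$, where both terms vanish. Summing over the at most $2(n+1)$ points in the two supports, we obtain

$$
H^2\big(\Pi_{n,s}(\cdot-K),\Pi_{n,s'}\big)\le C\{n^{-1}+(K/n-s'+s)^2\}.
$$

On the event $N_a\ge\nu/2$, the right side is at most $C\{\nu+(N_a-\nu)^2\}/\nu^2$. The complementary event has probability at most $4/\nu$. Taking expectations and summing over $a$, we find that the laws of $(N,J)$ under $P_s^K$ and $P_{s'}$ have squared Hellinger distance at most $CL/\nu\le CL^2/m$.

Now consider a value of $(N,J)$ with positive mass under both laws. Suppose that each anchor class has at least $\eta m$ members. The two conditional laws of the rows are then $Q^{\otimes p}$ and $Q'^{\otimes p}$, for a pair allowed in Lemma A.2. Their squared distance is at most $pH_K^2$. By Chebyshev's inequality, the condition on the anchors fails with probability at most $C/m$. The result follows from (A.1). ∎

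Under these priors a row-wise estimator is a function of $S_1,\ldots,S_p$ and an independent randomization. Adjoining the randomization does not change any Hellinger distance.

### A.4. Proofs of the lower bounds

*Lower bounds in Theorem 4.1.* Suppose that $\omega_{k-1}(\tau)>0$. We first show that any $\Lambda,\Lambda'$ with $\Lambda^{(k-1)}=\Lambda'^{(k-1)}$ can be approximated by uniform distributions on two lists that agree to order $k-1$.

Map $\mathcal X$ measurably onto a fine finite net. Then replace the random measure $\mu$ by the empirical distribution of a large fixed number of draws from it. Both operations change $\Lambda$ and $\Lambda'$ arbitrarily little. Both preserve equality of the marginals of order $k-1$, since $k-1$ draws from the empirical distribution involve at most $k-1$ original draws.

The two laws now lie on a common finite set of rational vectors. The pairs of laws on this set with equal marginals of order $k-1$ form a rational polytope, whose rational points are dense in it. Choosing such a point and clearing denominators gives the lists.

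Write $\tau_s=\tau(\Lambda_{(s,\ldots,s)})$, which is continuous in $s\in[0,1]$. By choosing the lists suitably and $\zeta$ small, we can make $|\tau_1-\tau_0|$ arbitrarily close to $\omega_{k-1}(\tau)$.

Suppose that $p/m^{k-2}\to b<\infty$. Fix $0\le s<s'<1$, with $s'-s$ sufficiently small if $k=2$. Take $\xi<1-s'$ and $K=\lfloor\nu(s'-s)\rfloor$, so that $\varepsilon\le s'-s$. Lemmas A.2(a) and A.3 give

$$
\limsup H(P_s^K,P_{s'})\le C_0(s'-s)\sqrt b,
$$

where $C_0$ does not depend on $s,s',\xi$. The rows have the same law under $P_s^K$ as under $P_s$. Hence the Bayes risks $r_s,r_{s'}$ of any row-wise estimator, for absolute error, satisfy

$$
\liminf(r_s+r_{s'})\ge|\tau_s-\tau_{s'}|\{1-C_0(s'-s)\sqrt b\}-e(\xi).\tag{A.9}
$$

Here $e(\xi)$ is the sum of the oscillations of $\tau(\Lambda_t)$ over the two prior supports, and it tends to zero with $\xi$.

For (a), we may assume that $\omega_k(\tau)>0$. Apply (A.9) with $k+1$ in place of $k$, so that $b=0$. Take $s=0$, and let $\xi\downarrow0$ and then $s'\uparrow1$. This gives the lower bound $\omega_k(\tau)/2$.

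For (b), suppose that $p/m^{k-2}\not\to\infty$, and pass to a subsequence with a finite limit $b$. Arrange that $\tau_0\ne\tau_1$. There are then arbitrarily close $s<s'<1$ with $\tau_s\ne\tau_{s'}$, so the right side of (A.9) can be made positive. The priors do not depend on $m$. A pointwise consistent estimator, clipped to the range of $\tau$, would therefore have $r_s+r_{s'}\to0$ by bounded convergence. This is a contradiction.

For (c), if $\log p/\log m\not\to\infty$, then $p\le m^{k-2}$ along a subsequence for some $k\ge2$. The same argument applies. ∎

For the remaining proofs take $d=1$, $x_0=0$ and $x_1=1$. Let $\alpha$ and $\beta$ list, with multiplicity, the roots of

$$
T_k(1-2u)=1\qquad\text{and}\qquad T_k(1-2u)=-1,
$$

respectively. Each list consists of $L=k$ points of $[0,1]$. By Newton's identities, the lists agree to order $k-1$ and have different $k$th power sums. Lists of this kind were also used by Diakonikolas, Kane and Stewart (2016).

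We shall need the elementary bounds

$$
\mathcal R_k\ge c/m,\qquad\mathcal D\ge cm^{-1/2},\tag{A.10}
$$

where the first constant depends on $k$. To obtain them, let $\mu_i$ be the point mass at 1 with probability $t$, and the point mass at 0 otherwise. The data are then a function of $m$ Bernoulli variables. The cumulant $\kappa_k$ is a nonconstant polynomial in $t$, and the Wasserstein distance between two such models is $|t-t'|$. The usual two-point argument, with $|t-t'|\asymp m^{-1/2}$, proves (A.10).

*Lower bounds in Theorem 4.2.* Take $\eta<\zeta<1$, $\xi=1/2$, $s=s'=0$ and $K=\lfloor\sqrt\nu\rfloor$. The number $h$ of Lemma A.2(b) then satisfies $|h|\asymp m^{-1/2}$ for large $m$.

Each $\bar M_l$ is a linear function of $(N,J)$, which we extend to all integer $J$. Let $\bar\kappa$ be the cumulant polynomial evaluated at $\bar M_1,\ldots,\bar M_k$. Adding $K\mathbf 1$ to $J$ leaves $\bar M_1,\ldots,\bar M_{k-1}$ unchanged and adds $h$ to $\bar M_k$. It therefore adds exactly $h$ to $\bar\kappa$.

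For an estimator $\hat\tau$ of finite maximal risk, put $Z=\hat\tau-\bar\kappa$. The law of $Z$ under $P_0^K$ is that of $Z-h$ under $P_0$. With $H=H(P_0^K,P_0)$ and norms taken under $P_0$, the Cauchy–Schwarz inequality gives

$$
|h|=\Big|\int Z\,(dP_0-dP_0^K)\Big|\le H(\|Z\|_2+\|Z-h\|_2)\le H(2\|Z\|_2+|h|).
$$

This is the familiar Hellinger form of the information inequality. By Lemmas A.2(b) and A.3,

$$
\frac{4H^2}{h^2}\le C+(1+o(1))\frac{p\,m^{2-k}}{\Gamma_k\eta^k},
$$

where the $o(1)$ does not depend on $p$. Since $\|\bar\kappa-\kappa_k\|_2\le Cm^{-1/2}$ under every $\Lambda$, we conclude that

$$
\mathcal R_k^{1/2}\ge\Big\{C+(1+o(1))\frac{p\,m^{2-k}}{\Gamma_k\eta^k}\Big\}^{-1/2}-Cm^{-1/2}.
$$

Together with (A.10), this proves (a) for large $m$. For bounded $m$, (A.10) alone suffices. In the range of (b), it gives $\liminf p\,m^{2-k}\mathcal R_k\ge\Gamma_k\eta^k$. Let $\eta\uparrow1$. ∎

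*Lower bounds in Theorem 4.3.* Let $k\ge3$, and let $\phi(x)$ be the distance from $x$ to $(2/k)\mathbb Z$. On the angular scale, the two lists solve $\cos(k\pi\vartheta)=1$ and $\cos(k\pi\vartheta)=-1$. Thus the 1-Lipschitz function $\phi$ vanishes on $\alpha$ and equals $1/k$ on $\beta$. Adding $K\mathbf 1$ to $J$ therefore adds $K/m$ to $m^{-1}\sum_i\phi(\vartheta_i)$, regarded as a linear function of $(N,J)$.

Fix $\zeta=\xi\in(0,1)$ and $\eta=\xi/2$, and suppose that $\nu=(1-\xi)m/k\ge1$. Take $s=0$, $s'=1-\xi$ and $K=\lfloor\nu s'\rfloor$. Put

$$
Z=\int\phi\,d\hat F-m^{-1}\sum_i\phi(\vartheta_i),\qquad H=H(P_0^K,P_{s'}).
$$

Then

$$
\int|Z|\,dP_0+\int|Z|\,dP_{s'}=\int|Z+K/m|\,dP_0^K+\int|Z|\,dP_{s'}\ge\frac Km(1-H)_+.
$$

Each term on the left is at most the maximal risk of $\hat F$ plus $m^{-1/2}$. With Lemmas A.2(a) and A.3, this gives

$$
2\mathcal D+\frac2{\sqrt m}\ge\Big\{\frac{(1-\xi)^2}k-\frac1m\Big\}(1-H)_+,\qquad H^2\le\frac{Ck^2}m+pm^2\Big(\frac{Ck}m\Big)^k+Cpe^{-cm}.\tag{A.11}
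$$

The constants depend only on $\xi$.

For (b), use (A.11) with $k+1$ in place of $k$. Then $H\to0$, and we let $\xi\downarrow0$.

For (c), use the order $\lceil(1+\xi)k\rceil$. The middle term in the bound on $H^2$ is $\exp\{-(\xi+o(1))k\log(m/k)\}$. The other two terms vanish because $k\ll\sqrt m$ and $\log p\ll m$. Again let $\xi\downarrow0$.

For (a), take $\xi=1/2$, $\lambda=\log(mp)/\log m$ and $k=\lceil2\lambda\rceil+4\le7\lambda$. Suppose first that $k\le c_0\sqrt m$, where $c_0$ is a sufficiently small absolute constant. Then $m\ge36/c_0^2$, $Ck/m\le m^{-1/2}$ and $p\le m^{\sqrt m}$. The middle term is at most $m^{\lambda+1-k/2}\le1/m$, so $H\le1/2$. Now (A.11) gives $\mathcal D\ge c/\lambda$. If instead $k>c_0\sqrt m$, then $1/\lambda\le7/(c_0\sqrt m)$. In both cases, combining with (A.10) proves (a).

Finally, the interior roots in $\alpha$ and $\beta$ are double, the endpoint roots are simple, and the two lists alternate. Their counting functions thus differ by exactly one almost everywhere on $(0,1)$. Hence some function $\phi$ that is 1-Lipschitz in $u$ satisfies $\sum_a\{\phi(\beta_a)-\phi(\alpha_a)\}=1$. The same proof then gives (a) for the distribution of $U_i$. ∎

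## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* **131** 528–552.

Bandeira, A. S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A. and Wein, A. S. (2023). Estimation under group actions: Recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* **66** 236–319.

*Causal discovery from batched marginal tables: Information loss, sharp thresholds and finite-sample recovery.* Preprint, arXiv:2612.47709.

Chan, H.-P. and Loh, W.-L. (2001). A file linkage problem of DeGroot and Goel revisited. *Statist. Sinica* **11** 1031–1045.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* **96** 559–575.

Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. *Probab. Theory Related Fields* **162** 679–705.

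DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.* **8** 264–278.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2016). Properly learning Poisson binomial distributions in almost polynomial time. In *Conference on Learning Theory*. arXiv:1511.04066.

Favard, J. (1937). Sur les meilleurs procédés d'approximation de certaines classes de fonctions par des polynômes trigonométriques. *Bull. Sci. Math.* **61** 209–224, 243–256.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika* **88** 1121–1134.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Lahiri, S. N., Spiegelman, C., Appiah, J. and Rilett, L. (2012). Gap bootstrap methods for massive data sets with an application to transportation engineering. *Ann. Appl. Stat.* **6** 1552–1587.

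O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

Roos, B. (2000). Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. *Theory Probab. Appl.* **45** 258–272.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. In *Advances in Neural Information Processing Systems* **30** 5778–5787.
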